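# RecordVI: Adaptive Sampling Replaces the Q-Table in Discounted Turn-Based Stochastic Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much memory is needed to solve a discounted turn-based stochastic game from a generative model. Let the game have $S$ states, $A$ actions per state and horizon $H=(1-\gamma)^{-1}\ge2$, and let $\varepsilon\in(0,1]$. The minimax sample complexity $\tilde\Theta(SAH^3/\varepsilon^2)$ is known to be attainable with $\tilde O(SA)$ memory. We show that the need for this memory depends on how the samples are requested.

Call an algorithm oblivious if its queries do not depend on the samples it has seen. Suppose that $S\ge4H$ and $H\ge800\log_2^2(SA)$. Then every oblivious algorithm with at most $SA/H^5$ bits of memory needs

$$\tilde\Omega\big(SAH^4/\varepsilon^2\big)$$

samples to find $\varepsilon$-optimal strategies, whatever its schedule. We match this bound with $O(S)$ words.

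We then give RecordVI, an algorithm that chooses its batch sizes adaptively. It attains the minimax rate, up to logarithms, with $O(SH)$ words for any number of actions. When actions are numerous, adaptivity therefore saves a factor $\tilde\Theta(H)$ in worst-case sample complexity at equal memory.

## 1 Introduction

A discounted Markov decision process (DMDP) has a solution of size $S$, but the standard sample-optimal methods for finding it keep a table of size $SA$. They estimate one expectation per state-action pair to high accuracy and reuse it over many iterations, a technique called variance reduction. Zeng, Feng and Yin (2020) gave up this table in their algorithm AsyncQVI. They obtained $O(S)$ memory and $\tilde O(SAH^5/\varepsilon^2)$ samples, and attributed the extra samples to the missing variance reduction. This raises a basic question: must an algorithm without the table use more samples?

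We study the question for turn-based games, where the Bellman operator is still a monotone $\ell_\infty$ contraction. Each state $i$ belongs to the maximizer ($\omega_i=1$) or to the minimizer ($\omega_i=-1$). Its owner picks an action $a\in\{1,\dots,A\}$. The pair $e=(i,a)$ leads to a state $j\sim\mathbf p_e$ and pays a reward $r_{ij}^a\in[0,1]$, whose mean is $\bar r_e$. Rewards are discounted by $\gamma\in[1/2,1)$. A DMDP is the case in which the maximizer owns every state.

The game has a value vector $\mathbf v^*$ (Shapley, 1953). A map $\pi$ from states to actions specifies a strategy for each player. It is *$\varepsilon$-optimal* if, from every state $i$ and against every opponent, the maximizer's part earns at least $v_i^*-\varepsilon$ and the minimizer's part concedes at most $v_i^*+\varepsilon$.

The transitions are unknown. A *generative model* takes a pair $e$ and returns an independent sample $(j,r_{ij}^a)$. An algorithm is *oblivious* if its sequence of queries does not depend on the answers, and *adaptive* otherwise. Cyclic sweeps, uniformly random selection and preset batch sizes are all oblivious. With enough memory, oblivious sampling is minimax optimal up to logarithms (Sidford et al., 2020).

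For $\varepsilon\in(0,1]$ we prove the following.

1. **Oblivious algorithms need the table.** Let $S\ge4H$, and let $H$ exceed a suitable polylogarithm of $SA$. An oblivious algorithm within logarithmic factors of the minimax rate needs $\tilde\Omega(SA)$ bits. With at most $SA/H^5$ bits, it needs $\tilde\Omega(SAH^4/\varepsilon^2)$ samples (Theorem 5.1 and Corollary 5.5).
2. **The fourth power is attainable.** An oblivious algorithm with $O(S)$ words uses $\tilde O(SAH^4/\varepsilon^2)$ samples (Theorem 4.5).
3. **Adaptive algorithms do not need the table.** For every integer $R\ge1$, RecordVI uses $O(SR)$ words and
$$\tilde O\Big(\frac{SAH^3}{\varepsilon^2}\Big(1+\frac HR\Big)\Big)$$
samples (Theorem 4.5).

The upper bounds include DMDPs. The lower bound uses the second player, although that player needs only two actions per state. We make no lower-bound claim for DMDPs.

**Notation.** Vectors are bold, vector inequalities are componentwise, and $x_+=\max\{x,0\}$. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\log(SAH/(\varepsilon\delta))$, where $\delta$ is the failure probability. A word has $O(\log(SAH/(\varepsilon\delta)))$ bits. When counting bits, we assume that $\gamma$ and the rewards are fixed-point numbers of this length. We write $\mathrm{Var}_e(\mathbf v)$ for the variance of $v_j$ under $j\sim\mathbf p_e$, and $\mathrm{TV}$ for total variation distance.

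## 2 Related Works

The rate $SAH^3/\varepsilon^2$ and its lower bound go back to Azar et al. (2013). Sidford et al. (2018) attained it for policies with $O(SA)$ memory. Jin et al. (2024) and Chen et al. (2026) widened the range of $\varepsilon$, keeping $\tilde O(SA)$ memory. Zurek and Chen (2026) determined the oblivious complexity of DMDPs up to constants when memory is unrestricted. For turn-based games, the closest result is that of Sidford et al. (2020). Table 1 compares these bounds with ours.

**Table 1: Results With A Generative Model, For $\varepsilon\le1$.** Logarithmic factors are omitted.

| Result | Problem | Sampling | Samples | Memory |
|---|---|---|---|---|
| Zeng et al. (2020) | DMDP | oblivious | $SAH^5/\varepsilon^2$ | $S$ |
| Sidford et al. (2018); Chen et al. (2026) | DMDP | oblivious | $SAH^3/\varepsilon^2$ | $SA$ |
| Sidford et al. (2020) | game | oblivious | $SAH^3/\varepsilon^2$ | $SA$ |
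| Theorem 4.5(a) | game | adaptive | $SAH^3/\varepsilon^2$ | $SH$ |
| Theorem 4.5(b) | game | oblivious | $SAH^4/\varepsilon^2$ | $S$ |
| Corollary 5.5(a), lower bound | game | oblivious | $\ge SAH^4/\varepsilon^2$ | $\le SA/H^5$ |

Adaptive sampling has long been used to exploit easy instances (Even-Dar et al., 2006). Here it improves the worst case.

RecordVI borrows several ideas. Larsen and Williams (2017) store past queries as certificates in online matrix-vector multiplication. Small value steps appear in Jin et al. (2024). Chen et al. (2026) extract a policy from shifted iterates, much as we do. We also use the total-variance argument of Azar et al. (2013) and a sequential test in the style of Wald (1947). The new ingredient is a randomized rule that decides when to measure an action without knowing when it was last measured.

Our lower bound encodes pointer chasing (Nisan and Wigderson, 1993). For noiseless inputs read in an arbitrary fixed order, the classical lower bounds exceed the input length only by logarithmic factors (Babai et al., 1992; Beame and Machmouchi, 2011). We obtain a polynomial factor by exploiting sampling noise. Raz and Zhan (2020) and Dinur (2024) relate sensitivity to memory for random queries. Our Lemma 5.3 is a discrete relative of the Fisher information bounds of Barnes et al. (2020).

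## 3 Preliminaries

### 3.1 Value Iteration for Games

The Shapley operator is

$$[\mathcal T\mathbf v]_i=\omega_i\max_a\ \omega_i\big(\bar r_{(i,a)}+\gamma\,\mathbf p_{(i,a)}^\top\mathbf v\big).$$

It is monotone and a $\gamma$-contraction in $\ell_\infty$, with fixed point $\mathbf v^*\in[0,H]^S$. Fixing one player's strategy gives an operator with the same two properties. Its fixed point is the payoff that this strategy guarantees.

For a sample $(j,r)$ from $e=(i,a)$, put

$$X_e(\mathbf v)=\omega_i(r+\gamma v_j-v_i),\qquad \mu_e(\mathbf v)=\mathbb E X_e(\mathbf v).$$

Thus $\mu_e(\mathbf v)>0$ means that action $a$ gives the owner of $i$ something better than $v_i$.

### 3.2 Oblivious Algorithms with Bounded Memory

**Definition 3.1.** An oblivious algorithm with $N$ samples and $M$ bits has a random seed, which determines a schedule of $N$ pairs. Its memory is a string in $\{0,1\}^M$. After each sample, the new memory is an arbitrary function of the old memory, the sample, the position in the schedule and the seed. The output is a function of the final memory and the seed.

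The seed, the clock and all computation are free. The definition covers parallel agents whose choices of pairs and timing do not depend on the sampled values. In that case $M$ counts shared and private memory together.

## 4 RecordVI: Record-Triggered Value Iteration

This section presents the algorithm and its analysis. The proofs are in Appendix A.

For a sufficiently large absolute constant $C_0$, let $L=\lceil C_0\log(SAH/(\varepsilon\delta))\rceil$. Let $T$ be the least power of two with $T\ge5000HL$, and let $K=32T^2L$.

The algorithm works in epochs. An epoch receives $u\le H$ and $\mathbf v(0)\in[0,H]^S$ with $\|\mathbf v(0)-\mathbf v^*\|_\infty\le u$. It sets

$$\eta=\frac{2u}T,\qquad\theta=\frac{\eta}{H+u^2},\qquad B=\frac L\theta,\qquad n_0=\Big\lceil\frac B\eta\Big\rceil .$$

In each of $T$ rounds, every coordinate moves by $\pm\eta$. The direction depends on whether the owner of the state finds an acceptable action.

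Estimating $\mu_e(\mathbf v(t))$ accurately is expensive. The change

$$y_e(t)=\mu_e(\mathbf v(t))-\mu_e(\mathbf v(0))$$

is cheaper to estimate, because it involves only the small vector $\mathbf v(t)-\mathbf v(0)$. A rejected action needs another expensive test only when $y_e(t)$ sets a record, that is, exceeds its values at the earlier rejections. The algorithm keeps no record for each action. It estimates the record afresh from a log of past iterates, which all actions share.

**Algorithm 1: One Epoch of RecordVI**

For $t=0,\dots,T-1$:

1. If $R$ divides $t$, erase the log and the cache, keeping $\mathbf v(0)$, $\mathbf v(t)$ and $\pi$.
2. For each state $i$, in parallel:
   - Call Accept$((i,a),t)$ for $a=1,2,\dots$ until it returns true. Let $c_i(t)$ be that action, or $A+1$ if there is none.
   - If $c_i(t)\le A$, set $\pi_i\gets c_i(t)$ and $v_i(t+1)\gets v_i(t)+\omega_i\eta$.
   - Otherwise set $v_i(t+1)\gets v_i(t)-\omega_i\eta$.
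3. Add $\mathbf v(t)$ and $\mathbf c(t)$ to the log.

Return $\pi$ and the vector $\mathbf v(T)$ clipped to $[0,H]^S$.

**Algorithm 2: Accept$(e,t)$, for $e=(i,a)$**

1. Let $\mathcal P$ be the set of logged rounds $\tau$ with $c_i(\tau)>a$. Draw one fresh batch $j_1,\dots,j_K\sim\mathbf p_e$. For every $\tau\in\mathcal P\cup\{t\}$, compute
$$\hat y(\tau)=\omega_i\Big[\frac\gamma K\sum_{l=1}^K\big(v_{j_l}(\tau)-v_{j_l}(0)\big)-\big(v_i(\tau)-v_i(0)\big)\Big].$$
2. If the cache holds a number $\hat\mu_e$, return whether $\hat\mu_e+\hat y(t)\ge0$.
3. Call Test$(e,\mathbf v(t))$ with probability
$$\min\Big\{1,\ \eta^{-1}\big(\hat y(t)-\max_{\tau\in\mathcal P}\hat y(\tau)\big)_+\Big\},$$
read as $1$ when $\mathcal P$ is empty. If Test is not called or says no, return false.
4. Cache the mean $\hat\mu_e$ of $n_0$ fresh copies of $X_e(\mathbf v(0))$, and return true.

**Test$(e,\mathbf v)$** adds fresh copies of $X_e(\mathbf v)$ until the sum leaves $(-B,B)$ or $n_0$ copies have been used. It says yes exactly when the final sum is at least $B$.

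A state caches at most one action per round, so the log and the cache occupy $O(SR)$ words.

The *oblivious variant* has no log and no cache. It draws $n_0$ samples from every pair in every round, and uses Test on these samples in place of Accept. Samples that it does not need are discarded.

### 4.1 Convergence Analysis

All iterates lie in the box $\mathcal B=\{\mathbf v:\|\mathbf v-\mathbf v(0)\|_\infty\le2u\}$. Let $s_e^2=\max_{\mathbf v\in\mathcal B}\mathrm{Var}\,X_e(\mathbf v)$.

**Lemma 4.1 (Sequential Test).** Let $\mathbf v\in\mathcal B$. With probability at least $1-2e^{-L}$, the answer yes implies $\mu_e(\mathbf v)>-\theta s_e^2$, and the answer no implies $\mu_e(\mathbf v)<\theta s_e^2+2\eta$. The expected number of samples is at most $2B/\max\{\eta,|\mu_e(\mathbf v)|\}$.

The log does not say which rejections were backed by a test. An action could therefore improve by many tiny increments, each too small to detect. Step 3 prevents this. Because one batch is used for all logged rounds, the expected increments of the estimated record telescope. The record of a good action is then unlikely to rise far without a test.

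**Proposition 4.2 (Correct Decisions).** Let $b_e=\theta s_e^2+(2L+7)\eta$. With probability at least $1-8SAT^2e^{-L}$, the following holds throughout an epoch. If Accept$(e,t)$ returns true, then $\mu_e(\mathbf v(t))\ge-b_e$. If it returns false, then $\mu_e(\mathbf v(t))\le b_e$.

The same telescoping limits the number of tests. Their costs form a harmonic sum, since a test is short when $|\mu_e|$ is large.

**Proposition 4.3 (Cost of the Tests).** Between two erasures, Steps 3 and 4 draw $O((B/\eta)\log T)$ samples from each pair in expectation.

### 4.2 $\varepsilon$-optimal Strategies

**Proposition 4.4.** If all decisions satisfy the inequalities of Proposition 4.2, then $\|\mathbf v(T)-\mathbf v^*\|_\infty\le u/4$ and $\pi$ is $(u/2)$-optimal.

RecordVI starts from $\mathbf 0$ and runs epochs with $u=H,H/2,\dots$, ending with the first $u\le\varepsilon$. If an epoch reaches three times its expected-sample bound, given in (4) below, it is restarted. At most $L$ attempts are made per epoch.

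**Theorem 4.5.** Let $\gamma\in[1/2,1)$, $\varepsilon\in(0,1]$ and $\delta\in(0,1)$. On every turn-based game, each of the following returns an $\varepsilon$-optimal $\pi$ with probability at least $1-\delta$.

(a) RecordVI with any integer $R\ge1$, using $O(SR)$ words and $\tilde O\big(SAH^3\varepsilon^{-2}(1+H/R)\big)$ samples.

(b) The oblivious variant, using $O(S)$ words and $\tilde O(SAH^4/\varepsilon^2)$ samples.

Taking $R=\lceil H\rceil$ gives the minimax rate up to logarithms.

**Remark 4.6 (Stale Reads).** Fix a lag $D\le L$, and let the decisions of round $t$ use $\mathbf v((t-D)_+)$ in place of $\mathbf v(t)$. Agents may then be $D$ rounds apart. Theorem 4.5 still holds, with $O(SD)$ extra words. This is a narrower form of asynchrony than that of Zeng et al. (2020).

## 5 A Lower Bound for Oblivious Sampling

Let $\Lambda=\log_2(SA)$. The proofs for this section are in Appendix B.

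**Theorem 5.1.** There is an absolute constant $c>0$ with the following property. Let $A\ge2$, $S\ge4H$ and $\varepsilon\in(0,1]$, and let $k$ be an integer with $100\le k\le H/(8\Lambda^2)$. Suppose that an oblivious algorithm with

$$M\le\frac{SA}{2^{14}k^5\Lambda}$$

bits returns an $\varepsilon$-optimal $\pi$ with probability at least $2/3$ on every game of this size. Then its number of samples satisfies

$$N\ge c\,k\,\frac{SAH^3}{\Lambda^4\varepsilon^2}.$$

This holds even when the rewards and the owners of the states are known.

### 5.1 The Hard Games

Let $2^d$ be the largest power of two that is at most $S/(32k\Lambda)$. Set

$$w=d+\lfloor\log_2A\rfloor,\qquad n=2^w,\qquad\alpha=20\Lambda\varepsilon/H .$$

The hypotheses give $d\ge0$, $d+3\le\Lambda$, $1\le w\le\Lambda$, $\alpha\le1/2$ and $kn\ge SA/(128\Lambda)$.

**Tables.** There are $k$ stages. Stage $t$ has an *entry* $(t,x)$ for each $x\in\{0,1\}^w$. The entry's parameter $Z_{t,x}=(\lambda,\sigma)$ consists of a strength $\lambda\in[0,1]$ and a pointer $\sigma\in\{0,1\}^w$. Given a starting string $x_0$, let $E_t=(t,x_{t-1})$, and let $x_t$ be the pointer of $E_t$.

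**States.** There are three absorbing states, called good, bad and neutral, with rewards $1$, $0$ and $1/2$. Every other state has reward $1/2$.

There are $2k$ blocks of states. An injective *layout* assigns the stages to blocks. The block of stage $t$ has one gadget for each $(j,b)\in\{1,\dots,w\}\times\{0,1\}$, built as follows.

- A binary tree of depth $d$, owned by the maximizer, has its root at the *hub* $h(t,j,b)$. The bottom states of the tree have $2^{\lfloor\log_2A\rfloor}$ designated actions each. These $n$ actions are labeled by $x\in\{0,1\}^w$. The other actions of the bottom states lead to the neutral state.
- There are $2w$ *check states* $(l,b')$, owned by the minimizer. At $(l,b')$, the minimizer moves either to $h(t,j,b)$ or to $h(t-1,l,b')$.
- For action $x$, write $Z_{t,x}=(\lambda,\sigma)$. Put $z=\lambda$ if $\sigma(j)=b$, and $z=-\lambda$ otherwise. The action leads to the good state with probability $(1+\alpha z)/(2H)$ and to the bad state with probability $(1-\alpha z)/(2H)$. Otherwise it leads to the check state $(l,x(l))$ for a uniform $l$.

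Here $h(0,l,b')$ means the good state if $x_0(l)=b'$, and the neutral state otherwise. Unused blocks have the same form, with strength zero and with the neutral state in place of the preceding hubs. A final *decision state* lets the maximizer choose between $h(k,1,0)$ and $h(k,1,1)$.

This uses at most $4kw(2^{d+1}+2w)+4\le S$ states. We pad with neutral states and duplicate actions. Each entry governs exactly $2w$ pairs, and we call their samples the samples of the entry.

The maximizer gains only by repeating an action many times. The minimizer can interrupt the repetition unless the action's label is $x_{t-1}$. In this way the game follows the pointers.

**Lemma 5.2.** If $E_1,\dots,E_k$ all have strength $1$, then every $\varepsilon$-optimal $\pi$ chooses $h(k,1,x_k(1))$ at the decision state.

### 5.2 Sensitivity of a Small Memory

Let $\kappa=2\alpha^2/H$ and $\varphi=1/(20k)$. Choose a positive integer $J$ with $J^2\ge\kappa N$. Draw the layout and $x_0$ uniformly, and draw all strengths and pointers independently. Pointers are uniform. A strength equals $1$ with probability $1-\varphi$, and is otherwise uniform on $\{0,1/J,\dots,(J-1)/J\}$.

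The intermediate strengths are essential. Without them, an algorithm could read every entry reliably and store a parity, which is one bit that depends on all entries. With them, a small memory is insensitive to most entries, even when all the other entries are known.

**Lemma 5.3 (Average Sensitivity).** Let $Z$ be one random table. Let $Y_x$ consist of $N_x\le N$ prescribed samples of entry $x$, and let $W\in\{0,1\}^M$ be a randomized function of $(Y_x)_x$. Write $P_Z$ for the law of $W$ given $Z$. Let $Z^{(x)}$ be $Z$ with entry $x$ redrawn independently. Then

$$\frac1n\sum_x\mathbb E\,\mathrm{TV}\big(P_Z,P_{Z^{(x)}}\big)\le\frac2n\sqrt{\frac{\kappa M}{\varphi}\sum_xN_x}.$$

**Lemma 5.4 (Uninformative Batches).** Let $q=\lfloor H/(32\Lambda\alpha^2)\rfloor$. The law of any $q$ or fewer prescribed samples of one entry can be written as $\frac12Q+\frac12Q'$. Here $Q$ and $Q'$ are probability laws, and $Q$ does not depend on the entry's parameter.

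Informally, Lemma 5.3 says that when the algorithm learns the next location, it remembers nothing useful about the entry there. By Lemma 5.4, it must wait until the schedule has sampled that entry about $q$ more times. The schedule does not know the location, so each of the $k$ stages takes about $knq$ samples.

**Corollary 5.5.** Let $A\ge2$, $S\ge4H$, $H\ge800\Lambda^2$ and $\varepsilon\in(0,1]$, and require success probability $2/3$. There are absolute constants $c',C'>0$ such that the following hold.

(a) An oblivious algorithm with at most $SA/H^5$ bits needs $\Omega(SAH^4/(\Lambda^6\varepsilon^2))$ samples.

(b) If $1\le F\le c'H/\Lambda^6$, an oblivious algorithm with at most $F\cdot SAH^3/\varepsilon^2$ samples needs $\Omega(SA/(F^5\Lambda^{21}))$ bits.

(c) Suppose that $A\ge C'H^6L$ and memory is limited to $C'SHL$ bits. Then adaptive algorithms need only $\tilde O(SAH^3/\varepsilon^2)$ samples, while the oblivious sample complexity is $\tilde\Theta(SAH^4/\varepsilon^2)$.

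## 6 Conclusions and Future Work

For turn-based games in the parameter ranges above, near-optimal oblivious sampling requires essentially a full Q-table. With much less memory, its cost rises by one factor of the horizon, up to logarithms. Adaptive batch sizes remove this factor with $O(SH)$ words.

Two questions remain open. We do not know whether adaptive algorithms can solve games at the minimax rate with $\tilde O(S)$ memory. We also do not know the exact oblivious complexity for memory between $SA/H^5$ and $SA$.

## References

- Azar, M. G., Munos, R., and Kappen, H. J. (2013). Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning* 91.
- Babai, L., Nisan, N., and Szegedy, M. (1992). Multiparty protocols, pseudorandom generators for logspace, and time-space trade-offs. *JCSS* 45.
- Barnes, L. P., Han, Y., and Özgür, A. (2020). Lower bounds for learning distributions under communication constraints via Fisher information. *JMLR* 21.
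- Beame, P. and Machmouchi, W. (2011). Making branching programs oblivious requires superlogarithmic overhead. *CCC*.
- Chen, Z., Lu, C., and Zhang, Z. (2026). Optimal model-free sample complexity for time-homogeneous MDPs. arXiv:2612.20059.
- Dinur, I. (2024). Time-space lower bounds for bounded-error computation in the random-query model. *SODA*.
- Even-Dar, E., Mannor, S., and Mansour, Y. (2006). Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR* 7.
- Jin, Y., Karmarkar, I., Sidford, A., and Wang, J. (2024). Truncated variance reduced value iteration. arXiv:2405.12952.
- Larsen, K. G. and Williams, R. (2017). Faster online matrix-vector multiplication. *SODA*.
- Nisan, N. and Wigderson, A. (1993). Rounds in communication complexity revisited. *SIAM J. Comput.* 22.
- Raz, R. and Zhan, W. (2020). The random-query model and the memory-bounded coupon collector. *ITCS*.
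- Shapley, L. S. (1953). Stochastic games. *PNAS* 39.
- Sidford, A., Wang, M., Wu, X., Yang, L. F., and Ye, Y. (2018). Near-optimal time and sample complexities for solving Markov decision processes with a generative model. *NeurIPS*.
- Sidford, A., Wang, M., Yang, L. F., and Ye, Y. (2020). Solving discounted stochastic two-player games with near-optimal time and sample complexity. *AISTATS*.
- Wald, A. (1947). *Sequential Analysis*. Wiley.
- Zeng, Y., Feng, F., and Yin, W. (2020). AsyncQVI: Asynchronous-parallel Q-value iteration for discounted Markov decision processes with near-optimal sample complexity. *AISTATS*. arXiv:1812.00885.
- Zurek, M. and Chen, Y. (2026). Bellman residual bracketing: Resolving the sample complexity of discounted and average-reward RL. arXiv:2611.19566.

# Supplementary Material

## A Missing Proofs from Section 4

Put $\nu=2Te^{-L}$. For large $C_0$ we have $L\ge60$ and $16T^2\nu\le1$. Also $\mathcal B\subset[-2H,3H]^S$, so $|X_e(\mathbf v)|\le6H$ on $\mathcal B$. The choice of $T$ gives $12H\theta\le1$, and hence $B\ge12H$.

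### Proof of Lemma 4.1

Write $X=X_e(\mathbf v)$ and $\mu=\mu_e(\mathbf v)$, and let $\Sigma_m$ be the sum of $m$ copies of $X$. Since $e^x\le1+x+x^2$ for $|x|\le1$, we have $\mathbb Ee^{\pm\theta(X-\mu)}\le e^{\theta^2s_e^2}$. By the maximal inequality for nonnegative supermartingales, with probability at least $1-2e^{-L}$,

$$|\Sigma_m-m\mu|<m\theta s_e^2+B\quad\text{for all }m.\tag{1}$$

On this event, $\Sigma_m\ge B$ gives $\mu>-\theta s_e^2$, and $\Sigma_m\le-B$ gives $\mu<\theta s_e^2$. If $\Sigma_{n_0}<B$, then $\mu<\theta s_e^2+2B/n_0\le\theta s_e^2+2\eta$.

The stopping time is at most $n_0\le2B/\eta$. The final sum has absolute value at most $2B$, so Wald's identity bounds the expected stopping time by $2B/|\mu|$. ∎

By (1), a cached mean is within $\theta s_e^2+\eta$ of $\mu_e(\mathbf v(0))$, with the same probability.

### The estimated record

Fix a pair $e$ and an interval between erasures, and write $y=y_e$. For a set $\mathcal P$ of rounds, define

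$$\rho(\mathcal P)=\max_{\tau\in\mathcal P}y(\tau),\qquad\hat\rho(\mathcal P)=\max_{\tau\in\mathcal P}\hat y(\tau),\qquad\bar\rho(\mathcal P)=\mathbb E\hat\rho(\mathcal P).$$

The expectation is over a fresh batch, with the iterates held fixed. Thus $\bar\rho(\mathcal P)$ is a deterministic function of the iterates indexed by $\mathcal P$. All three quantities are $-\infty$ when $\mathcal P$ is empty.

Call the batch of round $t$ *good* if $|\hat y(\tau)-y(\tau)|\le\eta/4$ for all $\tau\le t$. The summands in $\hat y$ range over an interval of length $4u$. By Hoeffding's inequality, the batch is good with conditional probability at least $1-\nu$. Since $|y|,|\hat y|\le2T\eta$, every nonempty $\mathcal P$ satisfies

$$|\bar\rho(\mathcal P)-\rho(\mathcal P)|\le\eta/4+4T\eta\nu\le\eta/2.\tag{2}$$

Consider a call of Accept on the uncached pair $e$ with $\mathcal P$ nonempty, and condition on everything before the call. Let $p$ be the probability that Test is called. With $G=(\hat y(t)-\hat\rho(\mathcal P))_+$,

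$$p=\mathbb E\min\{1,G/\eta\},\qquad\mathbb EG=\bar\rho(\mathcal P\cup\{t\})-\bar\rho(\mathcal P).\tag{3}$$

### Proof of Proposition 4.2

Call a test or a cached mean good if (1) holds for its samples. When all batches, tests and cached means are good, the required inequalities are immediate for decisions made by Test or by Step 2. It remains to treat rejections made without a test.

Put $y^\circ=\theta s_e^2+2\eta-\mu_e(\mathbf v(0))$. A good test says yes whenever $y(t)\ge y^\circ$. Let $\mathcal P$ be the rounds of the current interval in which $e$ has been rejected so far, and define

$$\Psi=\exp\Big(\frac{(\bar\rho(\mathcal P)-y^\circ-4\eta)_+}{2\eta}\Big).$$

Set $\Psi=0$ for the rest of the interval once $e$ is cached or has a batch or test that is not good. Initially $\Psi=1$. We claim that each call multiplies its conditional expectation by at most $e^{2T\nu}$. Assume $\Psi>0$ before the call.

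**Case 1: $\bar\rho(\mathcal P)<y^\circ+\eta$.** By (2), $\rho(\mathcal P)<y^\circ+3\eta/2$. Suppose that $e$ is rejected and all its samples are good. If it was tested, then $y(t)<y^\circ$. If it was not, then $G<\eta$, so $y(t)<\rho(\mathcal P)+3\eta/2$. In either case the new $\rho$ is at most $y^\circ+3\eta$. By (2), $\Psi$ remains $1$.

**Case 2: $\bar\rho(\mathcal P)\ge y^\circ+\eta$.** On a good batch, a call of Test implies $y(t)>\rho(\mathcal P)-\eta/2\ge y^\circ$. A good test then says yes, and $e$ is cached. Hence $\Psi$ stays positive only if Test is not called.

If $y(t)\ge\rho(\mathcal P)+3\eta/2$, every good batch forces a test, so $\Psi$ becomes zero. Otherwise $G\le2\eta$ on good batches, while $G\le4T\eta$ always. Then (3) gives

$$p\ge\frac{\mathbb EG}{2\eta}-2T\nu .$$

On a rejection, $\bar\rho$ increases by exactly $\mathbb EG$. The expected growth factor of $\Psi$ is therefore at most $(1-p)e^{p+2T\nu}\le e^{2T\nu}$. This proves the claim.

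It follows that $\mathbb E\Psi\le e^{2T^2\nu}\le2$ after each round, so $\Psi<e^L$ with probability at least $1-2e^{-L}$. If $0<\Psi<e^L$ after a rejection in round $t$, then (2) gives $y(t)\le y^\circ+(2L+5)\eta$. This is the inequality $\mu_e(\mathbf v(t))\le b_e$.

Each pair and round contributes failure probability at most $\nu+6e^{-L}\le8Te^{-L}$. A union bound completes the proof. ∎

### Proof of Proposition 4.3

Step 4 runs at most once and costs $n_0$ samples.

Let $t_1<t_2<\cdots$ be the rounds in which Accept is called on $e$ while it is uncached. All but possibly the last end in rejection. Hence $\mathcal P=\{t_1,\dots,t_{l-1}\}$ in round $t_l$. Let $p_l$ be the conditional probability of a test in that round, and put

$$\psi_l=\mu_e(\mathbf v(0))+\bar\rho(\{t_1,\dots,t_l\}).$$

This sequence is nondecreasing and lies in an interval of length $4T\eta$. By (3), $p_l\le(\psi_l-\psi_{l-1})/\eta$ for $l\ge2$.

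If $y(t_l)<\rho(\mathcal P)-\eta/2$, a test requires a batch that is not good, so $p_l\le\nu$. Such rounds contribute at most $T\nu n_0\le n_0$ expected samples.

In every other round, (2) gives $|\mu_e(\mathbf v(t_l))-\psi_l|\le\eta$. By Lemma 4.1, the conditional expected cost of that round is at most

$$p_l\,\frac{6B}{\eta+|\psi_l|}.$$

Group the indices by the cell $[m\eta,(m+1)\eta)$ containing $\psi_l$. Within a cell, the first $p_l$ is at most $1$, and the remaining ones sum to at most $1$. At most $4T+2$ cells occur. Hence the conditional expected costs sum to $O((B/\eta)\log T)$ along every history. Taking expectations proves the proposition. ∎

### Proof of Proposition 4.4

Write $\mathbf V=\mathbf v(T)$ and $\zeta=5L\eta$. Then $\zeta\le u/(500H)\le1/500$.

**Step 1: an approximate Bellman inequality.** Suppose that $v_i$ increases at least once, and that its last increase is in round $t$. Call $e=(i,a)$ *relevant* if $i$ is a minimizer state, or if $i$ is a maximizer state and $a=\pi_i$. The decisions of round $t$ give

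$$\bar r_e+\gamma\mathbf p_e^\top\mathbf v(t)-v_i(t)\ge-b_e$$

for every relevant $e$. Moreover,

$$\mathbf V\ge\mathbf v(t)-(T-t)\eta\mathbf 1,\qquad V_i=v_i(t)-(T-t)\eta+2\eta .$$

Thus $V_i\le\bar r_e+\gamma\mathbf p_e^\top\mathbf V+b_e+2\eta$.

The box $\mathcal B$ has diameter $4u$, so $s_e\le\sqrt{\mathrm{Var}_e(\mathbf V)}+1+4u$. Consequently $\theta s_e^2\le3\eta\,\mathrm{Var}_e(\mathbf V)/H+48\eta$. Since $2L+57\le5L$,

$$V_i\le\bar r_e+\gamma\mathbf p_e^\top\mathbf V+\xi_e,\qquad\xi_e=\zeta\big(1+\mathrm{Var}_e(\mathbf V)/H\big).$$

**Step 2: absorbing the variance.** Let $\mathbf V'=\mathbf V+2H\mathbf 1\in[0,5H]^S$ and $f_j=(V'_j)^2$. For relevant $e$, we have $V'_i\le\gamma\mathbf p_e^\top\mathbf V'+3+\xi_e$. Therefore $f_i\le(\gamma\mathbf p_e^\top\mathbf V')^2+10H(3+\xi_e)$, and

$$\gamma\mathbf p_e^\top\mathbf f-f_i\ge\gamma\,\mathrm{Var}_e(\mathbf V)-10H(3+\xi_e)\ge\tfrac14\mathrm{Var}_e(\mathbf V)-31H .$$

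Define $\boldsymbol\Phi=\mathbf V+(4\zeta/H)\mathbf f-125\zeta H\mathbf 1$. Combining the last display with Step 1 gives

$$\Phi_i\le\bar r_e+\gamma\mathbf p_e^\top\boldsymbol\Phi$$

for every relevant $e$. Also $\mathbf V-(u/4)\mathbf 1\le\boldsymbol\Phi\le\mathbf V$.

**Step 3: comparison.** If $v_i$ increases at least once, then $\Phi_i\le[\mathcal T\boldsymbol\Phi]_i$. Otherwise $\Phi_i\le V_i=v_i(0)-2u\le v_i^*-u$. A positive maximum of $\boldsymbol\Phi-\mathbf v^*$ would thus occur at a state of the first kind. It would then be at most $\gamma$ times itself, which is impossible. Hence $\mathbf V\le\mathbf v^*+(u/4)\mathbf 1$.

Now exchange the players, replace $r$ by $1-r$, and replace $\mathbf v$ by $H\mathbf 1-\mathbf v$. This leaves every $X_e$ unchanged, so the same argument gives $\mathbf V\ge\mathbf v^*-(u/4)\mathbf 1$.

In particular, every coordinate increases at least once. So $\boldsymbol\Phi$ lies below its image under the operator in which the maximizer plays $\pi$. Iterating that operator shows that the maximizer earns at least $\boldsymbol\Phi\ge\mathbf v^*-(u/2)\mathbf 1$. The statement for the minimizer follows by the same symmetry. ∎

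### Proof of Theorem 4.5 and Remark 4.6

We have $B/\eta=O(L^3(H^3/u^2+H^2))$. By Proposition 4.3, the expected number of samples in an epoch is

$$O\Big(SA\Big[TK+\Big\lceil\frac TR\Big\rceil\frac B\eta\log T\Big]\Big)=\tilde O\Big(SA\Big[H^3+\Big(1+\frac HR\Big)\Big(\frac{H^3}{u^2}+H^2\Big)\Big]\Big).\tag{4}$$

By Markov's inequality, all $L$ attempts at an epoch are aborted with probability at most $3^{-L}$. There are $O(L)$ epochs. For large $C_0$, Proposition 4.2 and a union bound over attempts give total failure probability at most $\delta$.

Outside the failure event, Proposition 4.4 supplies a valid input for each next epoch and an $\varepsilon$-optimal final output. Summing (4), with $u>\varepsilon/2$ and $\varepsilon\le1$, gives the sample bound in (a). Samples are processed one at a time, with $O(R)$ accumulators per state. This proves (a).

For (b), Lemma 4.1 directly supplies the inequalities of Proposition 4.2. An epoch uses exactly $SATn_0=\tilde O(SA(H^4/u^2+H^3))$ samples and needs no restart. Summing over epochs proves (b).

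For the remark, the proofs of Propositions 4.2 and 4.3 use only that the vectors lie in $\mathcal B$ and are determined before the fresh samples are drawn. A lag $D\le L$ changes $\mu_e$ by at most $2L\eta$. Step 1 above remains valid because $4L+57\le5L$. ∎

## B Missing Proofs from Section 5

### Proof of Lemma 5.2

Let $U=\mathbf v^*-(H/2)\mathbf 1$. The good, bad and neutral states have $U=H/2$, $-H/2$ and $0$. Put

$$g=\gamma^{d+1}\alpha/2,\qquad\beta=\gamma^{d+3},\qquad\Delta=\frac g{1-\beta}.$$

Since $\gamma^{d+1}\ge1/2$ and $1/H\le1-\beta\le\Lambda/H$, we have

$$5\varepsilon\le\Delta\le H/4,\qquad kwg\le\Delta/8 .$$

For a hub $h=h(t,j,b)$, unroll the Bellman equation through its gadget. Then $U(h)$ is the maximum over $x$ of

$$g\,z_x+\frac\beta w\sum_{l=1}^w\min\big\{U(h),\,U(h(t-1,l,x(l)))\big\},\tag{5}$$

together with $0$ if an action leading to the neutral state is present. Here $z_x\in[-1,1]$ is the number $z$ of action $x$ in this gadget.

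We prove by induction that $U(h(t,j,b))\ge\Delta$ if $b=x_t(j)$, and that $U(h(t,j,b))\le twg$ otherwise. This holds for $t=0$.

If $b=x_t(j)$, action $x_{t-1}$ has $z=1$. Then (5) gives $U(h)\ge g+\beta\min\{U(h),\Delta\}$, which forces $U(h)\ge\Delta$.

If $b\ne x_t(j)$, we may assume $U(h)>(t-1)wg\ge0$. Action $x_{t-1}$ has $z=-1$ and yields at most $-g+\beta U(h)<U(h)$. The maximum is therefore attained by some $x\ne x_{t-1}$. At a coordinate where these strings differ, the induction hypothesis applies. Thus

$$U(h)\le g+\Big(1-\frac1w\Big)U(h)+(t-1)g,$$

which gives $U(h)\le twg$.

The wrong choice at the decision state consequently loses at least $\gamma\cdot7\Delta/8>\varepsilon$ against an optimal minimizer. ∎

### Proof of Lemma 5.3

Fix $x$, its pointer, and the parameters of all other entries. This fixes a channel $P(\cdot\mid Y_x)$ from $Y_x$ to $W$. When the strength of $x$ is $l/J$, let $Q_l$ be the law of $Y_x$, let $P_l$ be the law of $W$, and let $I_l$ be their mutual information in nats.

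For one sample, consecutive strengths have $\chi^2$-divergence

$$\frac{\alpha^2}{HJ^2(1-\alpha^2z^2)}\le\frac\kappa{J^2}.$$

Since $\kappa N_x\le J^2$, it follows that

$$\chi^2(Q_{l+1}\|Q_l)\le(1+\kappa/J^2)^{N_x}-1\le2\kappa N_x/J^2 .$$

The likelihood ratio has mean one, so

$$P_{l+1}-P_l=\mathbb E_{Q_l}\Big[\Big(\frac{Q_{l+1}(Y_x)}{Q_l(Y_x)}-1\Big)\big(P(\cdot\mid Y_x)-P_l\big)\Big].$$

The Cauchy–Schwarz and Pinsker inequalities now give

$$\mathrm{TV}(P_{l+1},P_l)\le\sqrt{\chi^2(Q_{l+1}\|Q_l)\,I_l/2}\le\frac{\sqrt{\kappa N_xI_l}}J .$$

Hence every $P_m$, for $0\le m\le J$, is within $\big(\kappa N_xJ^{-1}\sum_{l<J}I_l\big)^{1/2}$ of $P_0$. The law $P_0$ does not depend on the pointer of $x$.

Each strength $l/J$ with $l<J$ has probability $\varphi/J$. Averaging over the fixed parameters therefore gives

$$\mathbb E\Big[J^{-1}\sum_{l<J}I_l\Big]\le I(Y_x;W\mid Z)/\varphi .$$

The triangle inequality through $P_0$, followed by Jensen's inequality, yields

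$$\mathbb E\,\mathrm{TV}(P_Z,P_{Z^{(x)}})\le2\sqrt{\kappa N_x\,I(Y_x;W\mid Z)/\varphi}.$$

The $Y_x$ are independent given $Z$, so $\sum_xI(Y_x;W\mid Z)\le I((Y_x)_x;W\mid Z)\le M$. Sum over $x$ and apply Cauchy–Schwarz. ∎

### Proof of Lemma 5.4

Give a sample the mark $\xi=1$ if it is the good state, $\xi=-1$ if it is the bad state, and $\xi=0$ otherwise. Relative to strength zero, its likelihood ratio is $1+\alpha z\xi$.

Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, the likelihood ratio of the whole batch is at least $e^{-\Gamma}$ for every parameter, where

$$\Gamma=\sum_{\text{the }2w\text{ pairs}}\Big(\alpha\Big|\sum\xi\Big|+\alpha^2\sum\xi^2\Big).$$

The inner sums run over the samples of one pair. At strength zero, $\mathbb E\xi=0$ and $\mathbb E\xi^2=1/H$. Hence

$$\mathbb E\Gamma\le\alpha\sqrt{2wq/H}+\alpha^2q/H\le\tfrac14+\tfrac1{32}.$$

The strength-zero law, weighted by $e^{-\Gamma}$, thus has mass at least $1/2$. It lies below the law for every parameter. Let $Q$ be its normalization. ∎

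### Proof of Theorem 5.1

Let $\ell=\lfloor knq/2\rfloor$ and $m=\lfloor k/8\rfloor$. The hypotheses imply $q\ge1$ and $q=\Theta(H^3/(\Lambda^3\varepsilon^2))$. Since $kn\ge SA/(128\Lambda)$, it suffices to prove $N>m\ell$. Suppose that $N\le m\ell$.

Draw the game as in Section 5.2. All of $E_1,\dots,E_k$ have strength $1$ with probability at least $19/20$. By Lemma 5.2, the output determines the bit $x_k(1)$ correctly with probability at least $(2/3)(19/20)>0.63$. Fix a seed for which this remains true. The schedule is now deterministic.

**Step 1: windows.** Cut the schedule into $m$ consecutive windows of length at most $\ell$. An entry is *light* in a window if it receives at most $q$ samples there. In any window, at most $kn/2$ of the $2kn$ entries in all blocks are not light.

Give each entry an independent fair coin for each window. By Lemma 5.4, we may generate a light entry's samples from $Q$ on heads and from $Q'$ on tails. Call the entry *blank* in the window if it is light and its coin shows heads. Blank samples do not depend on the entry's parameter.

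Set $\tau_0=1$. Let $\tau_t$ be the first window numbered at least $\tau_{t-1}$ in which $E_t$ is not blank. If there is none, set $\tau_t=m+1$.

Reveal the stages in order, exposing at stage $t$ its block, the string $x_{t-1}$ and the coins of $E_t$. Given the earlier stages, $E_t$ is uniform over the entries of at least $k$ unassigned blocks. If $\tau_{t-1}\le m$, it is therefore blank in window $\tau_{t-1}$ with probability at least $1/4$. In that case $\tau_t>\tau_{t-1}$. Stochastic domination and Hoeffding's inequality give

$$\mathbb P(\tau_k\le m)\le\mathbb P\big(\mathrm{Bin}(k,1/4)\le k/8\big)\le e^{-k/32}<\tfrac1{20}.\tag{6}$$

**Step 2: hybrid experiments.** Draw independent substitute parameters $Z'_1,\dots,Z'_k$ from the prior. Experiment $t$ makes the following change for every $i\le t$: in windows before $\tau_{i-1}$, the samples of $E_i$ are generated from $Z'_i$. The path and the times $\tau_i$ are still defined by the original parameters and coins.

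Experiments $0$ and $1$ are both the real run. In experiment $t$, no sample before window $\tau_t$ depends on $Z_{E_t}$. Indeed, the samples of $E_t$ first use the substitute and are then blank.

In particular, in experiment $k$ and on the event $\tau_k=m+1$, the uniform string $x_k$ is independent of the output. By (6), the output determines $x_k(1)$ correctly in this experiment with probability at most $0.55$.

**Step 3: adjacent experiments are close.** Fix $t\ge2$. Condition on the following data:

- the layout and $x_0$;
- all parameters outside table $t$, except $Z_{E_{t-1}}$;
- the substitutes $Z'_1,\dots,Z'_{t-1}$;
- the coins of tables $1,\dots,t-1$.

These data determine $\tau_{t-1}$. They leave table $t$ with its prior law, and they leave $x_{t-1}$ uniform and independent of that table.

Let $W$ be the memory at the start of window $\tau_{t-1}$, or the final memory if $\tau_{t-1}=m+1$. In experiment $t-1$, no earlier sample depends on $Z_{E_{t-1}}$. Thus $W$ is a fixed randomized function of prescribed samples of table $t$, as in Lemma 5.3. Given that table $Z$ and the string $x_{t-1}$, its law is $P_Z$. In experiment $t$, its law is $P_{Z^{(x_{t-1})}}$, with $Z'_t$ as the redrawn entry.

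Given $W$, the conditioning data and all original parameters, the two experiments continue with the same law. Let $N^{(t)}$ be the number of scheduled samples in the block of stage $t$. By Lemma 5.3, the conditional success probabilities of the two experiments differ by at most

$$\frac2n\sqrt{\kappa MN^{(t)}/\varphi}.$$

**Step 4: summing.** For every layout, $\sum_tN^{(t)}\le N\le k^2nq/16$. Also $\kappa q\le1/16$, and the memory hypothesis gives $M\le n/(128k^4)$. By Cauchy–Schwarz, the success probabilities of experiments $0$ and $k$ differ by at most

$$\frac2n\sqrt{\frac{k\kappa MN}\varphi}\le2\sqrt{\frac{20k^4M}{256\,n}}<\frac1{20}.$$

The real run therefore succeeds with probability less than $0.6$. This contradicts the lower bound $0.63$. ∎

### Proof of Corollary 5.5

For (a), take $k=\lfloor H/(8\Lambda^2)\rfloor$. Then $2^{14}k^5\Lambda\le H^5$, so Theorem 5.1 applies.

For (b), take $k=\max\{100,\lceil2F\Lambda^4/c\rceil\}$, which is admissible when $c'$ is small enough. The sample bound of Theorem 5.1 is violated, so $M>SA/(2^{14}k^5\Lambda)$.

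For (c), choose $C'$ so that both algorithms of Theorem 4.5, with $R=\lceil H\rceil$ in part (a), fit in $C'SHL$ bits. This budget is at most $SA/H^5$, so part (a) of the corollary gives the matching oblivious lower bound. ∎
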